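# Axe It or Shrink It: Induction Is Complete for Orderable One-Dimensional Symbolic Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first-order verification condition can fail because of infinite counter-models that violate the intended well-foundedness or finiteness of an order. Elad and Shoham proposed to remove such models with induction axioms. Their method is guided by *symbolic structures*, which are defined in Presburger arithmetic on finitely many copies of the integers. Outside one restricted fragment, nothing guaranteed that a suitable axiom exists.

We prove a completeness theorem with no syntactic restriction on the verification condition. Let $M$ be a symbolic structure that defines some total order on its domain, and let $\prec$ be a strict partial order of $M$. Then $M$ satisfies all induction axioms for $\prec$ if and only if every sentence true in $M$ has a model in which $\prec$ is well-founded. For total $\prec$, the same holds for induction in both directions and finiteness of the ordered sort. An algorithm returns either a violated axiom or the intended models. If every infinite sort is totally ordered by an induction relation, it suffices to use existentially quantified conjunctions of literals, with successor, and their negations.

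We also prove two limits that apply, over a suitable fixed vocabulary, to every recursively enumerable set of sound axioms. Removing symbolic models one at a time need not terminate. If elements may be pairs of integers, some sentence without intended models has a symbolic model that no axiom removes.

## 1 Introduction

Verification tools based on first-order logic (FOL) often replace the natural numbers, or reachability in the heap, by an abstract order. The user means this order to be well-founded, or its domain to be finite, but FOL can express neither requirement. The verification condition (VC) of a correct system may therefore have counter-models, none of which is a real state.

Elad, Padon and Shoham [7] showed that such counter-models can often be found automatically as *symbolic structures*. These have finitely many nodes, each standing for a set of integers, and relations given by linear arithmetic. Elad and Shoham [8] then proposed to choose an instance of well-founded induction that is false in the counter-model, and to add it to the assumptions. They proved that finitely many instances are complete for the Ordered Self-Cycle (OSC) fragment, which permits one variable of the ordered sort.

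For other VCs their guarantee of progress is conditional. It needs a formula that singles out an offending node, and they point out that there may be none. They also note that new counter-models may keep appearing, and that some counter-models have no symbolic representation.

This leaves a basic question about the method. *If a VC holds under the intended semantics, can each of its symbolic counter-models be removed by an induction axiom?*

There are reasons for doubt. By Trakhtenbrot's theorem, induction cannot prove every sentence that holds in all finite ordered structures. The classical completeness theorem of Doets [4] allows only unary predicates besides the order. Berardi and Tatsuta [1] and Meir [13] constructed simple structures that satisfy induction and yet falsify a sentence true in all intended models.

We show that the answer is yes for every *orderable* symbolic structure, meaning one in which some total order of the domain is definable. That order need not be well-founded or satisfy induction. The hypothesis is automatic when each infinite sort is totally ordered. It can also be arranged for any VC by adding a fresh total order on each sort. This loses no model, although the resulting axiom may mention the fresh symbols.

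*Contributions.*

- We give a normal form for orderable symbolic structures. Every gap in the order that the structure cannot define comes from a size parameter that has been set to infinity (Theorem 4.2).
- We prove that induction along partial orders is complete for these structures. An algorithm either finds a violated axiom or returns intended models that agree with the structure up to any given quantifier rank (Theorem 5.1).
- When each infinite sort is totally ordered by an induction relation, we identify a simple class of induction formulas that always suffices (Theorem 5.4).
- We show that, over a fixed vocabulary, no recursively enumerable set of sound axioms makes refinement always converge, and none is complete for two-dimensional symbolic structures (Theorem 6.1).

Section 2 illustrates the ideas and Section 3 fixes notation. Sections 4–6 contain the results, Section 7 discusses earlier work, and Section 8 concludes.

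## 2 Overview

Let $\Omega$ be the order $\omega+\omega^*$, written
$$a_0<a_1<a_2<\cdots\quad\cdots<d_2<d_1<d_0 .$$
Finite orders cannot be told apart from $\Omega$ by a fixed sentence once they are long enough.

### 2.1 Running Example: Three Logs

Consider a total order divided into three consecutive logs. A function $f$ maps the first log isomorphically onto the second, the second onto the third, and the third onto the first without its least element. No finite structure fits this description.

There is a symbolic model in which each log is $\Omega$ and the last map sends $a_i$ to $a_{i+1}$ and $d_i$ to $d_i$. In this model, $f(f(f(x)))=x$ holds exactly at the elements $d_i$. They have no least member, so induction on this formula removes the model.

### 2.2 Models That Survive

Now let the last map be onto the whole first log. The model with three copies of $\Omega$ satisfies every induction axiom. It also belongs to an evident family: replacing $\Omega$ by an $n$-element order gives a finite model for each $n$.

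We prove that survival always has such an explanation. If no formula detects the gap in a copy of $\Omega$, then whatever happens infinitely often on one side of the gap also happens on the other. This forces definable maps of that copy to be piecewise constants or bounded shifts. The copy, together with everything that moves in step with it, can then be separated from the rest and made finite.

### 2.3 Where Completeness Ends

The formula in Section 2.1 follows $f$ around the whole cycle of logs. Longer cycles need longer formulas. In dimension two the cycle itself can be infinite, and no formula goes around it. If adjacent logs may also differ by doubling, the existence of consistent finite sizes encodes Diophantine equations.

## 3 Background

*First-order logic.* Vocabularies are finite. We treat many-sorted structures as relational, with predicates for sorts and graphs for functions. *Definable* means definable in the structure at hand, with parameters. We write $M\equiv_k N$ if $M$ and $N$ agree on sentences of quantifier rank at most $k$. *Almost all* means all but finitely many.

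*Intended semantics.* Following [8], the induction axiom for a relation $\prec$ and a formula $\psi(x,\bar y)$ is
$$\xi_{\min}[\psi]\;=\;\forall\bar y\,\Big(\exists x\,\psi(x,\bar y)\to\exists x\,\big(\psi(x,\bar y)\land\forall x'\prec x\ \neg\psi(x',\bar y)\big)\Big).$$
Together these axioms say that every non-empty definable set has a minimal element. The axiom $\xi_{\max}[\psi]$ is the same for $\succ$.

Fix a finite set $\mathcal O$ of binary symbols or their inverses. A structure is *intended* if every member of $\mathcal O$ is a well-founded strict partial order. Intended structures satisfy all induction axioms for $\mathcal O$. The choice $\mathcal O=\{\prec\}$ gives well-founded semantics. For total $\prec$, the choice $\mathcal O=\{\prec,\succ\}$ gives finite-domain semantics, since a total order is finite exactly when it is well-founded in both directions.

*Symbolic structures.* A *$d$-dimensional symbolic structure* has as its domain a finite disjoint union of Presburger subsets of $\mathbb Z^d$, called nodes, and has Presburger relations. The dimension is one unless stated otherwise. This includes the structures of [7, 8], which use only linear terms and quantifier-free formulas.

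Every definable relation of a symbolic structure is effectively Presburger, so model checking is decidable. The converse fails: even a node need not be definable.

We use two standard consequences of quantifier elimination [3].

- **(P1)** A Presburger partial function is affine on each of finitely many Presburger sets that partition its domain. In particular, for a partial function $\mathbb N\to\mathbb N$ there is $P$ such that, on each residue class modulo $P$, it is eventually undefined or eventually $i\mapsto\alpha i+\beta$ with rational $\alpha\ge0$.
- **(P2)** For a Presburger formula $\theta(i,\bar y)$ there are $P$ and $b$ such that, for every $\bar y$, the truth values of $\theta(i,\bar y)$ and $\theta(i+P,\bar y)$ differ for at most $b$ integers $i$. Any multiple of $P$ also works, with a larger $b$.

*Interpretations and games.* A *copying interpretation* builds a new structure from a structure $B$. The new domain is a disjoint union of finitely many subsets of $B$, each defined by a formula. Each new relation is defined by one formula for every assignment of its arguments to these subsets. No parameters are used. Copying interpretations compose.

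Let $[n]$ be the $n$-element order. The following facts are standard [11, 16].

- **(G1)** $\Omega\equiv_k[n]$ whenever $n\ge2^k$.
- **(G2)** Disjoint union, with the summands marked, preserves $\equiv_k$.
- **(G3)** A copying interpretation with formulas of rank at most $r$ sends $\equiv_{k+r}$-equivalent structures to $\equiv_k$-equivalent ones.

## 4 A Normal Form for Symbolic Structures

**Definition 4.1 (Family).** A *family* $\mathcal P$ consists of a possibly empty symbolic structure $W$, called its *core*, a number $t\ge0$, and a copying interpretation. For a linear order $L$, the structure $\mathcal P(L)$ is obtained by applying the interpretation to the marked disjoint union of $W$ and $t$ copies of $L$. Its domain must consist of $W$, taken once, and subsets of the copies of $L$.

Thus $\mathcal P([n])$ has $O(n)$ elements outside the core. A *definable copy of $\mathbb N$* in $M$ is a definable set with a Presburger bijection to $\mathbb N$, under which the usual order of $\mathbb N$ is definable in $M$.

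**Theorem 4.2 (Normal Form).** *Every orderable symbolic structure $M$ has a Presburger isomorphism onto some $\mathcal P(\Omega)$, under which the core corresponds to a union of finitely many points and definable copies of $\mathbb N$.*

The theorem does not assume induction. Throughout this section, $<$ is a definable total order on $M$.

### 4.1 Rays and Hidden Blocks

A *ray* is an interval of type $\omega$ (*ascending*) or $\omega^*$ (*descending*). The *index* of an element of a ray is its distance from the ray's endpoint.

**Lemma 4.3.** *The order is a finite sum of points and rays. The rays and their index functions are Presburger.*

*Proof.* Split the nodes, along residue classes, into points and copies of $\mathbb N$ on each of which $<$ is defined without congruences. On each copy, the truth value of "$i$ precedes $i+1$" is eventually constant. So $M$ consists of finitely many points and monotone sequences.

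Group the increasing sequences by the cut to which they converge. No piece outside a group is cofinal below its cut. Hence, past some point, the elements below the cut all come from the group, and they form an interval of type $\omega$. Treat the decreasing sequences symmetrically.

After shortening, these intervals are disjoint and contain almost all elements. The index of $x$ is the sum, over the sequences in its group, of the number of terms between the endpoint and $x$. Each summand is Presburger because the sequence is monotone. ∎

We use indices as coordinates from now on. Distances count successor steps, and $x+c$ is the $c$-th successor of $x$ when it exists.

A *block* is an interval $C=A\cup D$, where an ascending ray $A=\{a_i\}$ is immediately followed by a descending ray $D=\{d_i\}$. A block is definable from its endpoints. It is *hidden* if $A$ is not definable.

Fix a hidden block $C$. Until the proof of Theorem 4.2, the notation $x+c$ refers to successors within $C$.

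**Lemma 4.4 (Overspill).** *A definable set $X\subseteq C$ is infinite on $A$ if and only if it is infinite on $D$. If it is non-empty, it has a greatest element.*

*Proof.* Suppose $X$ is infinite on $A$ only. After deleting its finitely many elements in $D$, its downward closure in $C$ is $A$, a contradiction. The other direction is symmetric. A non-empty $X$ is therefore finite or meets $D$, and in both cases it has a greatest element. ∎

### 4.2 Definable Functions into a Hidden Block

**Lemma 4.5 (Rigidity).** *For every definable partial function $f\colon C\to C$ there is $K$ such that each value $f(x)$ is within distance $K$ of $x$, $a_0$ or $d_0$.*

*Proof.* Take $P$ from (P1) for both rays. We show that on each residue class of $A$, the function is eventually undefined, constant, or of the form $a_i\mapsto a_{i+\beta}$. Reversing the order gives the same for $D$. Two cases must be excluded.

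*Case 1: $f(a_i)=d_{\alpha i+\beta}$ with $\alpha>0$.* Infinitely many $x\in A$ satisfy
$$x<f(x)\quad\text{and}\quad f(x+P)<f(x).$$
By overspill, so do infinitely many $x$ in one residue class of $D$. The first inequality forces $f(d_i)=d_{\alpha'i+\beta'}$ eventually on that class. Since $d_i+P=d_{i-P}$ and $\alpha'\ge0$, we get $f(x+P)\ge f(x)$, a contradiction.

*Case 2: $f(a_i)=a_{\alpha i+\beta}$ with $\alpha>0$ and $\alpha\ne1$.* Infinitely many $x\in A$ satisfy $f(x+P)=f(x)+\alpha P$, together with $f(x)>x$ if $\alpha>1$, or $f(x)<x$ if $\alpha<1$. By overspill, the same holds infinitely often on one residue class of $D$.

That class cannot map into $A$, since then $f(x+P)\le f(x)$. Hence $f(d_i)=d_{\alpha i+\beta'}$ eventually, with the same slope $\alpha$. Larger indices come earlier in $D$. So eventually $f(x)<x$ if $\alpha>1$, and $f(x)>x$ if $\alpha<1$. This is a contradiction. ∎

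Next we collect everything that moves in step with $C$.

**Lemma 4.6.** *There are a definable set $U\supseteq C$ and a definable map $\tau\colon U\to C$ with fibers of bounded size, such that every definable partial function from $V=M\setminus U$ to $C$ has finite range.*

*Proof.* Consider definable pairs $(U,\tau)$ with $U\supseteq C$ and bounded fibers. The identity on $C$ is one. Choose a pair that maximizes the number of rays almost contained in $U$.

Suppose a definable partial function $f\colon V\to C$ has infinite range. By (P1), finitely many of its fibers are infinite and the others have bounded size. Delete the infinite fibers. The remaining domain is infinite, so it contains an infinite arithmetic progression, of difference $P$, in some ray $R$. This ray is not almost contained in $U$.

For each $x\in V$ within distance $P$ of the remaining domain, put $\tau(x)=f(y)$, where $y$ is the least point of that domain within distance $P$ of $x$. This extension is definable and has bounded fibers. Its domain contains almost all of $R$, contradicting maximality. ∎

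Fix $U$, $\tau$ and $V$. A *$P$-break* of $X\subseteq C$ is a point $x$ such that $x+P$ exists and exactly one of $x$ and $x+P$ lies in $X$. By (P2), the sets in a definable family have boundedly many $P$-breaks, for a suitable $P$. Listed in increasing order, these breaks are finitely many definable partial functions of the parameters.

**Lemma 4.7.** *Every definable partial function $f\colon V^m\to C$ has finite range.*

*Proof.* We use induction on $m$. The case $m=0$ is trivial. For $\bar w\in V^{m-1}$, the set
$$F(\bar w)=\{f(\bar w,w):w\in V\}$$
is finite by Lemma 4.6. Choose $P$ for this family. By the induction hypothesis, all its $P$-breaks have index at most some $K$, independent of $\bar w$.

Start at any element of $F(\bar w)$ and repeatedly increase its index by $P$. Since $F(\bar w)$ is finite, we eventually leave it. This exhibits a break whose index is at least the starting index. Hence all values of $f$ have index at most $K$. ∎

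### 4.3 Separating a Hidden Block

**Lemma 4.8 (Separation).** *Every definable subset of $C^n\times V^m$ is a Boolean combination of:*

1. *definable relations on the $V$-coordinates;*
2. *definable conditions on a single $C$-coordinate;*
3. *relations $x<y$ and $x+c=y$ between $C$-coordinates.*

*Proof.* We use induction on $n$. The case $n=0$ is trivial. By splitting into cases, it suffices to treat $\theta(x,\bar y,\bar w)$ where $x$ is the least $C$-coordinate, $\bar y$ lists the other $C$-coordinates, and $\bar w\in V^m$.

Choose $P$ for the family of sets $\theta(\cdot,\bar y,\bar w)$. Let $g(x)$ be the greatest $z\in C$ such that $x$ is a $P$-break of one of these sets with all $y_j\ge z$. By Lemma 4.4, this maximum exists whenever there is such a $z$. Apply Lemma 4.5 to the definable partial function $g$ to obtain $K$.

Only finitely many $x$ have $g(x)$ within distance $K$ of $d_0$. Indeed, such an $x$ is a break for a tuple $\bar y$ from a fixed finite set. For each such tuple, the breaks are definable partial functions of $\bar w$, so they have finite range by Lemma 4.7.

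Say that $\bar y$ is *far above* $x$ if each $y_j$ exceeds $x$ by a distance greater than $K$. The preceding paragraph gives an $i_0$ such that
$$\theta(a_i,\bar y,\bar w)\iff\theta(a_{i+P},\bar y,\bar w)\tag{1}$$
whenever $i\ge i_0$ and $\bar y$ is far above $a_i$.

For $e\in C$, let $G_e$ be the definable set of all $x\in C$ such that $\theta(x,\bar y,\bar w)$ and $\theta(e,\bar y,\bar w)$ agree for all $\bar w$ and all $\bar y$ far above $x$. Stepping downwards with (1) shows that the sets $G_{a_i}$, for $i_0\le i<i_0+P$, cover almost all of $A$. By overspill they cover almost all of $D$. Since $e\in G_e$, finitely many sets $G_e$ cover $C$.

When $\bar y$ is far above $x$, we therefore have a finite disjunction
$$\theta(x,\bar y,\bar w)\iff\bigvee_e\big(x\in G_e\land\theta(e,\bar y,\bar w)\big).$$
Otherwise $x+c=y_j$ for some $j$ and $0\le c\le K$, and we substitute $y_j-c$ for $x$. In both cases the remaining relations have $n-1$ coordinates in $C$, and the induction hypothesis applies. ∎

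**Lemma 4.9.** *The order $C$, expanded by finitely many definable subsets, is Presburger-isomorphic to a copying interpretation of $\Omega$.*

*Proof.* Color each point by the subsets that contain it. The coloring of $A$ is eventually periodic. Let $p$ be a shortest period word, of length $\ell$. Let $X$ be the definable set of points $x$ such that the colors of $x,\dots,x+\ell-1$ spell $p$.

Almost every point of $A$ lies in exactly one interval $[x,x+\ell-1]$ with $x\in X$. By overspill the same holds in $D$. After deleting finitely many members of $X$, these intervals are disjoint and cover almost all of $C$.

The set $X$ is infinite and eventually periodic on both rays, so it is Presburger-isomorphic to $\Omega$. The covered part is $X\times\{0,\dots,\ell-1\}$, ordered lexicographically, and the second coordinate determines the color. Each uncovered point has only finitely many points on one side of it. Its position is thus definable without parameters, and we add it as a copy of $\{\min\Omega\}$. ∎

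*Proof of Theorem 4.2.* We use induction on the number of rays. If no block is hidden, every ray is definable, since its open end is delimited by an element, an end of the order, or a definable gap. We then take $M$ itself as the core.

Otherwise, take a hidden block $C$ and obtain $U,\tau,V$ from Lemma 4.6. Let $\sigma_j(x)$ be the $j$-th least element of $\tau^{-1}(x)$, and let $C_j$ be its domain. These finitely many definable maps identify $U$ with the disjoint union of the sets $C_j$. Substituting them into the relations of $M$ gives finitely many definable relations on $C$ and $V$. Apply Lemma 4.8 to each.

Let $M^-$ be $V$ with $<$ and the relations on $V$ that arise. Let $C^+$ be $(C,<)$ with the sets $C_j$ and the unary conditions that arise. Then $M$ is a copying interpretation of the disjoint union of $M^-$ and $C^+$, using $M^-$ exactly once. By Lemma 4.9 we may replace $C^+$ by $\Omega$.

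The set $V$ omits both rays of $C$. It meets every other ray in a finite set or in an eventually periodic set of the same order type. So $M^-$ is an orderable symbolic structure with fewer rays. Apply the induction hypothesis and compose the interpretations. All the identifications are Presburger, and everything definable in $M^-$ is definable in $M$. ∎

## 5 Completeness of Induction Axioms

**Theorem 5.1 (Completeness).** *Let $M$ be an orderable symbolic structure in which every member of $\mathcal O$ is a strict partial order. The following are equivalent.*

1. *$M$ satisfies all induction axioms for $\mathcal O$.*
2. *Every sentence true in $M$ has an intended model.*
3. *There are a constant $c$, a set $W\subseteq M$, and intended symbolic structures $M_k\equiv_k M$ for all $k$, such that $M_k$ consists of $W$, with its induced relations, and at most $c\,2^k$ further elements.*

*Moreover, an algorithm takes such an $M$ and returns either a violated induction axiom or a family from which all the $M_k$ can be computed.*

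For a negated VC, this gives the following.

**Corollary 5.2.** *Let $M$ be an orderable symbolic model of a sentence $\varphi$, with $\prec$ a strict partial order on a sort $s$.*

1. *One can compute either an axiom $\xi_{\min}[\psi]$ false in $M$, or a symbolic model of $\varphi$ in which $\prec$ is well-founded.*
2. *If $\prec$ is total on $s$, one can compute either an axiom $\xi_{\min}[\psi]$ or $\xi_{\max}[\psi]$ false in $M$, or a symbolic model of $\varphi$ in which $s$ is finite.*

For the second part, take $\mathcal O=\{\prec,\succ\}$. Then $W$ has only finitely many elements of sort $s$.

### 5.1 From the Normal Form to Intended Models

It remains to show that descending chains in the core are visible to induction.

**Lemma 5.3.** *Let $\prec$ be a Presburger strict partial order on $\mathbb N$. One can compute a set $X$, definable in $(\mathbb N,<,\prec)$, that has no $\prec$-minimal element and is non-empty exactly when $\prec$ is not well-founded.*

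*Proof.* Put $X_0=\mathbb N$ and
$$X_{j+1}=\{x\in X_j:\ y\prec x\text{ for infinitely many }y\in X_j\}.$$
Each set is definable, because $<$ expresses "infinitely many".

By quantifier elimination there are $P$ and $T$ with the following property. For $x\ge T$ and all $y$ sufficiently large relative to $x$, the truth value of $y\prec x$ depends only on the residues of $x$ and $y$ modulo $P$. By induction, each $X_j$ agrees from $T$ onwards with a union of residue classes modulo $P$. There are finitely many such sets, so the sequence stabilizes at a computable set $X$.

Every element of $X$ has smaller elements in $X$. In particular, if $X$ is non-empty then $\prec$ is not well-founded. Conversely, by transitivity, every infinite descending chain lies in every $X_j$. ∎

*Proof of Theorem 5.1.* A *certificate* is a family $\mathcal P$ with a Presburger isomorphism $M\to\mathcal P(\Omega)$, such that every member of $\mathcal O$ is well-founded on the core.

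*Statement 1 gives a certificate.* Take the family from Theorem 4.2. An infinite descending chain in the core would have an infinite subchain in one definable copy of $\mathbb N$. Lemma 5.3 would then give a non-empty definable set without a minimal element, contrary to statement 1.

*A certificate gives statement 3.* Let $r$ bound the ranks of the formulas of $\mathcal P$. Let $q\ge3$ bound the rank of the sentence saying that the sort predicates and function graphs describe a many-sorted structure. Put
$$M_k=\mathcal P([2^{k+q+r}]).$$
This is a symbolic structure with $O(2^k)$ elements outside the core.

By (G1)–(G3), $M_k\equiv_{k+q}M$, and this remains true when finitely many core elements are named by constants. So $M_k$ and $M$ induce the same relations on the core, and the members of $\mathcal O$ are strict partial orders in $M_k$. An infinite descending chain in $M_k$ would have almost all its terms in the core. Hence $M_k$ is intended.

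Statement 3 implies statement 2 directly. Statement 2 implies statement 1, since the negation of an induction axiom has no intended model.

For the algorithm, enumerate induction axioms and candidate certificates in parallel. Axioms are tested by model checking. Being an isomorphism is a Presburger sentence. Well-foundedness on a core is decided by splitting its nodes into points and copies of $\mathbb N$ and applying Lemma 5.3. By the implications above, exactly one search succeeds. ∎

### 5.2 Simple Axioms Suffice

The tool of [8] builds its induction formulas from literals. We show that a modest enlargement of this search space is complete.

Call a formula *primitive* if it is an existentially quantified conjunction of literals. The literals may use, as derived relations, the immediate-successor relations of the total orders in $\mathcal O$.

**Theorem 5.4 (Primitive Axioms).** *Let $M$ be as in Theorem 5.1, and suppose each infinite sort is totally ordered by a member of $\mathcal O$. If $M$ violates an induction axiom for $\mathcal O$, it violates one whose induction formula is primitive or the negation of a primitive formula.*

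Let $<$ concatenate the chosen orders of the infinite sorts and the finitely many other elements. In the vocabulary with successors, call a relation *existential* if an existential formula with parameters defines it. Call it *flat* if both it and its complement are existential.

**Lemma 5.5.** *Suppose no existential set is infinite on one ray of a block and finite on the other. Then every definable relation is flat.*

*Proof.* Let $F$ be the finite set of ray endpoints and points outside the rays. Flat relations are closed under Boolean operations. They are also closed under quantification over points within a fixed distance of a variable. Indeed, an existential formula can list these points, using parameters near $F$.

We first prove the following by induction on $m$, for all $r$ at once.

> $(*_m)$ If a flat relation $Z\subseteq M^r\times M^m$ has fibers of bounded size over $M^m$, then its projection to $M^m$ is flat.

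Applying $(*_m)$ to tuples of distinct solutions shows that having exactly $j$ solutions is flat. So $(*_m)$ also lets an existential formula list *all* solutions in a fiber.

The case $m=0$ is trivial. For $m>0$, write the relation as $Z(\bar x,\bar u,y)$ with $\bar u\in M^{m-1}$, and put
$$Y_{\bar u}=\{y:\exists\bar x\,Z(\bar x,\bar u,y)\}.$$
Membership in $Y_{\bar u}$ is existential. We must show that non-membership is too.

Call a solution $(\bar x,y)$ *regular* if, for both signs, $y\pm P$ exists and $Z(\bar x',\bar u,y\pm P)$ holds for some $\bar x'$ coordinatewise within distance $K$ of $\bar x$. Regularity is flat. By (P1), $Z$ is a finite union of graphs of affine functions of $(\bar u,y)$. Applying (P2) to their domains gives $P$ and $K$ such that each $\bar u$ has boundedly many irregular solutions.

Let $B_{\bar u}$ consist of $F$ and the last coordinates of these irregular solutions. By $(*_{m-1})$, an existential formula can list $B_{\bar u}$. It can also list all solutions whose last coordinate is within distance $P$ of $B_{\bar u}$. To see this, apply $(*_{m-1})$ to these solutions paired with a nearby irregular solution or point of $F$.

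Consider a maximal interval $J$ disjoint from $B_{\bar u}$. It lies in one ray or one block, and at least one of its ends is adjacent to a point of $B_{\bar u}$. By regularity, $Y_{\bar u}$ is $P$-periodic on $J$. Thus windows of $P$ consecutive points of $J$ that lie in the same ray contain equally many members of $Y_{\bar u}$. The counts also agree across a gap, by the hypothesis of the lemma, because containing at least $j$ members is existential.

We can now express $y\notin Y_{\bar u}$ existentially. If $y$ is within distance $P$ of $B_{\bar u}$, consult the lists. Otherwise, read from the lists the count $j$ for a window that is adjacent to $B_{\bar u}$ and lies in the same interval $J$ as $y$. Then assert that $j$ of the points $y+1,\dots,y+P-1$ belong to $Y_{\bar u}$. This proves $(*_m)$.

Finally, let $\theta(x,\bar y)$ be any flat relation, and choose $P$ by (P2). Keep only those solutions $x$ that are within distance $P$ of $F$, or for which $x+P$ or $x-P$ is not a solution. The resulting relation is flat and has bounded fibers. It has the same projection as $\theta$, as one sees by walking from a solution towards the endpoint of its ray in steps of $P$. So flat relations are closed under projection, and they include all definable relations. ∎

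*Proof of Theorem 5.4.* First suppose an existential set $X$ is infinite on exactly one ray of a block $A\cup D$. Passing to a disjunct, we may take $X$ primitive. If $D$ begins its sort, induction fails for the formula $x=x$. Otherwise the block lies in one sort, ordered by some ${\prec}\in\mathcal O$.

- If $X$ is infinite on $D$, then $x\in X\land a\prec x$ has no least solution for a sufficiently high $a\in A$.
- If $X$ is infinite on $A$, take a sufficiently low $d\in D$. The primitive formula $\exists y\,(y\in X\land x\prec y\prec d)$ defines the initial segment ending with $A$. Its negation has no least solution.

If there is no such set, Lemma 5.5 applies. Let $X$ be a non-empty definable set with no $\prec$-minimal element, where ${\prec}\in\mathcal O$. Write it as a finite union of primitive sets $X_j$. For $c\in X$, let $I(c)$ be the non-empty set of indices $j$ such that $X_j$ has an element below $c$.

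Choose $c$ with $I(c)$ minimal under inclusion, and take $j\in I(c)$. Every $x\in X$ below $c$ has $I(x)=I(c)$. Hence the non-empty primitive set $\{x\in X_j:x\prec c\}$ has no minimal element. ∎

## 6 Limits of Sound Refinement

Theorem 5.1 guarantees progress against each counter-model separately. We now show that it cannot be strengthened to convergence or to dimension two, even with other axioms.

**Theorem 6.1.** *There is a finite relational vocabulary $\Sigma_0$, containing $\prec$, with the following properties.*

1. *Let $T$ be a recursively enumerable set of $\Sigma_0$-sentences that hold in all finite structures totally ordered by $\prec$. Then there is a sentence $\varphi$ such that:*
   - *$\varphi$ implies that $\prec$ is a total order, and has no well-founded model;*
   - *$\{\varphi\}\cup T_0$ has a one-dimensional symbolic model for every finite $T_0\subseteq T$;*
   - *$\{\varphi\}\cup T$ has a two-dimensional symbolic model.*
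2. *It is $\Pi^0_2$-complete to decide whether every sentence true in a given totally ordered two-dimensional symbolic $\Sigma_0$-structure has a finite model.*

The possible outputs of an algorithm that generates sound $\Sigma_0$-axioms form such a set $T$. On the sentence $\varphi$, a refinement loop using that algorithm still has a symbolic counter-model after every round.

### 6.1 Systems of Equations

A *system* is a finite set of equations of the forms
$$z=x+y,\qquad z=x+1,\qquad z=2^x y$$
over the positive integers. It is *unbounded* if, for every $n$, it has a solution with all values at least $n$. The next lemma adapts a known way of defining squaring [2, 15], taking care that all auxiliary values are large.

**Lemma 6.2.** *From an integer polynomial $p(u,\bar u)$ one can compute a system $E_p$ such that:*

1. *if $E_p$ has a solution, then $p$ has an integer root;*
2. *$E_p$ is unbounded if and only if $p$ has integer roots with arbitrarily large positive $u$.*

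*Proof.* Replace each variable of $\bar u$ by a difference of two positive variables. Rewrite $p=0$ as $u+1+q_1=u+1+q_2$, where $q_1,q_2$ have non-negative coefficients. Naming subterms leaves only sums, products and additions of $1$. The identity $(x+y)^2=x^2+y^2+xy+xy$ reduces products to squares.

We express $e=2^x$ by $e+2^x x=2^x(x+1)$. We replace $z=x^2$ by
$$2^xw+1=2^z+w,\qquad w+v=x+2^xv,\qquad z+g=2^x,\tag{2}$$
with fresh variables $w,v,g$, and name subterms again.

The first equation in (2) says that $(2^x-1)w=2^z-1$. Hence $z=xh$ for some $h\ge1$, and
$$w=\sum_{i<h}2^{xi}\equiv h\pmod{2^x-1}.$$
The second gives $h\equiv x\pmod{2^x-1}$. By the third, both $h$ and $x$ lie between $1$ and $2^x-1$. So $h=x$ and $z=x^2$. Conversely, if $x\ge5$ and $z=x^2$, then (2) has a positive solution, and $w,v,g$ tend to infinity with $x$.

Thus a solution of $E_p$ gives a root of $p$ with the same $u$. Given roots with $u\to\infty$, represent $\bar u$ by differences of numbers that are at least $u$. All the other values then tend to infinity too. ∎

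### 6.2 Staircases

Call a linear order *discrete* if it has both endpoints, every element except the last has a successor, and every element except the first has a predecessor. A well-founded discrete order is finite.

We encode equations by cyclic words over four letters, which stand for adding one, subtracting one, doubling and halving.

| Equation | Cyclic word |
|---|---|
| $z=x+y$ | $+^x\ +^y\ -^z$ |
| $z=x+1$ | $+^x\ +\ -^z$ |
| $z=2^xy$ | $\downarrow^x\ +^y\ \uparrow^x\ -^z$ |

Each displayed factor is a *run*. Fix a system $E$ and a discrete order $L_x$ for each variable $x$. The *skeleton* has a copy of $L_x$ for each run with exponent $x$, and one position for each lone $+$. It carries:

- the order obtained by concatenating all the words;
- the letter of each position, and a marker at the start of each run;
- the cyclic successor $v\mapsto v'$ within each word;
- an equivalence relation that ties together copies of the same element of the same $L_x$.

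A *staircase* places a discrete order $B_v$, called a *column*, over each position $v$. It links $B_v$ to $B_{v'}$ according to the letter at $v$.

- For $+$, the link is an order isomorphism from $B_v$ onto $B_{v'}$ without its least element.
- For $\uparrow$, it is a monotone, exactly two-to-one map from $B_{v'}$ onto $B_v$.
- For $-$ and $\downarrow$, the two columns exchange their roles in $+$ and $\uparrow$, respectively.

The domain is the union of the columns, ordered lexicographically by $\prec$. The vocabulary $\Sigma_0$ has symbols for $\prec$, lying in the same column, the links, and the skeleton relations lifted to columns.

All these conditions are first-order. The runs are delimited by markers, and the ties must be order isomorphisms between runs with the same exponent. So we can compute a sentence $\varphi_E$ whose models are, up to isomorphism, the staircases for $E$.

Call a staircase *$n$-large* if every $L_x$ and every column is either $\Omega$ or finite of size at least $n$.

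**Lemma 6.3.** *A well-founded staircase is finite, and the sizes $|L_x|$ in it solve $E$. A solution with all values at least $n$ gives a finite $n$-large staircase.*

*Proof.* The order $\prec$ is discrete, which gives finiteness. Following column sizes around the third kind of word gives
$$b\ \mapsto\ b/2^x\ \mapsto\ b/2^x+y\ \mapsto\ b+2^xy\ \mapsto\ b+2^xy-z,$$
where each variable denotes the size of its order. The last size equals $b$, so $z=2^xy$. The other two words give $z=x+y$ and $z=x+1$ in the same way.

Conversely, start with $b=2^xn$ in words of the third kind and with $b=n$ in the others. ∎

Infinite columns impose no such equations. On $\Omega$, the link for $+$ sends $a_i$ to $a_{i+1}$ and fixes each $d_i$. The link for $\uparrow$ relates index $i$ to indices $2i$ and $2i+1$ on the same side.

Let $S_E(L)$ be the staircase with every $L_x=L$ and every column equal to $\Omega$. Then $S_E([n])$ is a one-dimensional symbolic structure, and $S_E(\Omega)$ is a two-dimensional one. Both are given by quantifier-free linear formulas.

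**Lemma 6.4.** *For every $E$ and $k$ there is $n$ such that any two $n$-large staircases for $E$ are $\equiv_k$-equivalent.*

*Proof.* Put $\rho=2^k$ and take $n>2\rho+1$. Distances and offsets are measured along the cyclic successor. The *window* at $v$ consists of the columns at offsets $-\rho,\dots,\rho$, with their internal orders, their links, and a predicate for each offset.

The word of letters in a window cannot contain both $\uparrow$ and $\downarrow$, since their runs are separated by runs of length at least $n$. If it omits $\downarrow$, each column arises from the previous one by adding a least element, deleting it, or doubling. The window is then a copying interpretation of its first column, and the interpretation depends only on the word. If the word omits $\uparrow$, use the last column instead. By (G1) and (G3), for large $n$, any two windows with the same word are $\equiv_k$-equivalent.

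Expand each skeleton by relations for the offsets up to $\rho$ and by predicates for the words of the windows. The result is a fixed copying interpretation of the disjoint union of the $L_x$. For large $n$, the two expanded skeletons are therefore $\equiv_k$-equivalent.

We combine these equivalences in the $k$-round Ehrenfeucht–Fraïssé game. Duplicator keeps the moves in clusters. Suppose that in round $i$ Spoiler chooses an element over position $v$. The skeleton strategy supplies a matching position $w$.

- If $v$ is at distance more than $2^{k-i}$ from all earlier positions on its side, Duplicator opens a new cluster with centers $v,w$ and starts a game on their windows.
- Otherwise, she adds the move to the cluster of an earlier position within that distance.

In either case she answers according to the cluster's window game. Every position in a cluster is at distance less than $\rho$ from its center. Both strategies preserve offsets, so her answer lies over $w$.

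After round $i$, positions in different clusters are at distance more than $2^{k-i}$, on both sides. At the end, different clusters thus share no column and have no link between them. The window games preserve links, equality and order within columns. The skeleton game preserves the remaining relations, so Duplicator wins. ∎

*Proof of Theorem 6.1.* We first claim that every sentence true in $S_E(\Omega)$ has a finite model if and only if $E$ is unbounded. If $E$ is unbounded, this follows from Lemmas 6.3 and 6.4. Conversely, $S_E(\Omega)$ satisfies $\varphi_E$ together with the statement that each $L_x$ has at least $n$ elements. A finite model of this conjunction gives a solution with all values at least $n$.

We use the Davis–Putnam–Robinson–Matiyasevich theorem [12]. It says that every recursively enumerable set of positive integers is, effectively, of the form $\{u>0:\exists\bar u\in\mathbb Z^m\ p(u,\bar u)=0\}$. In particular, having an integer root is recursively enumerable and undecidable.

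For part 1, consider polynomials $p$ in which $u$ does not occur. If $p$ has a root, then $E_p$ is unbounded, and the claim gives $S_{E_p}(\Omega)\models T$. The condition $S_{E_p}(\Omega)\models T$ is co-recursively enumerable, since model checking is decidable. It therefore cannot be equivalent to having a root. So it holds for some $p$ without a root.

Put $\varphi=\varphi_{E_p}$. By Lemmas 6.2 and 6.3, it has no well-founded model. The structure $S_{E_p}(\Omega)$ satisfies $\{\varphi\}\cup T$. By Lemma 6.4, $S_{E_p}([n])$ satisfies $\varphi$ and any given finite part of $T$ once $n$ is large enough.

For part 2, the property is $\Pi^0_2$ because truth in the given structure is decidable and finite satisfiability is recursively enumerable. Infinitude of a recursively enumerable set is $\Pi^0_2$-complete. It reduces to the property by the theorem just quoted, Lemma 6.2 and the claim. ∎

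## 7 Related Work

*Symbolic counter-models.* The closest work is that of Elad and Shoham [8], from which we take the axiom schemata and the question. Their completeness proof also turns a symbolic model into an intended one, using the special shape of OSC models. They obtain one finite set of axioms for each OSC formula. Theorem 5.1 treats arbitrary formulas one model at a time, and Theorem 6.1 shows that a finite set for each formula is impossible in general.

Later work uses symbolic structures for separation logic [6] and generalizes them to other base theories [9]. Theorem 6.1 limits any extension of Theorem 5.1 to representations that include two-dimensional Presburger structures. Murali et al. [14] use counter-models to guide the synthesis of inductive lemmas for least fixpoints.

*Completeness of induction.* Doner, Mostowski and Tarski [5] showed that induction axiomatizes the first-order theory of well-orders. Doets [4] showed that every definably well-ordered chain with finitely many unary predicates is $\equiv_k$-equivalent to a well-ordered one. His theorem allows arbitrary chains but restricts the vocabulary. Ours allows any vocabulary but restricts the presentation.

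Overspill is a standard tool for models of arithmetic. The finite-sum statement in Lemma 4.3 is the one-dimensional case of a known bound on Presburger-definable orders [17].

*Incompleteness of induction.* Berardi and Tatsuta [1] built a structure on $\mathbb N+\mathbb Z$ that satisfies successor induction and falsifies their 2-Hydra statement, which holds in all standard models. Their vocabulary has no order, and they show that the statement becomes provable when one is added.

Meir [13] obtained a discrete ordered set on which induction holds and the pigeonhole principle fails. His construction shifts a cyclic map at one end of an interval, a device that also underlies our staircases. Theorem 6.1 applies to all recursively enumerable sound axiom systems.

The words in Section 6.2 are exponent equations in the Baumslag–Solitar group $BS(1,2)$. Ganardi, Lohrey and Zetzsche [10] proved that systems of such equations are undecidable. The underlying arithmetic goes back to Büchi and Senger [2] and Pheidas [15]. The clusters in Lemma 6.4 follow the usual proofs of locality [11].

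## 8 Conclusion

For orderable one-dimensional symbolic structures, induction is as strong as any sound first-order refinement. If some sentence valid under the intended semantics removes such a structure, then an induction axiom removes it. Otherwise the structure can be turned into an intended counter-model of the same VC. Neither convergence nor completeness in dimension two can be obtained from a recursively enumerable set of sound axioms over the given vocabulary.

Two questions remain. We do not know whether orderability can be dropped from Theorem 5.1 without adding a fresh order. Our algorithm is also an exhaustive search, and we give no complexity bound. Bounding the number of literals in Theorem 5.4 would be a first step towards an implementation.
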